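# Tree-Based Data Filtering: A Short Proof by Sampling in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering a training corpus with a large language model is expensive when every document has to be scored. The TBDFiltering algorithm of Busa-Fekete et al. (2026) scores only samples from the clusters of a hierarchy, and splits a cluster when its sample is inconclusive. Its main guarantee is that the output is nearly pure and that the number of queries is proportional to the size of any nearly pure cut of the hierarchy. We give a simpler proof, with the same constants, by drawing all samples before the algorithm starts. The query bound becomes a union bound over a fixed cut, and the purity bound becomes a leave-one-out union bound over the tree. Neither needs a sequence of confidence levels. The proof also covers the whole stated range $\delta\in(0,1)$ of failure probabilities, whereas the original calculation requires $\delta<0.129$.

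## 1. Introduction

When labels are costly and the data have cluster structure, it is natural to label a few points per cluster and refine only the clusters that look mixed. In active learning, this idea was developed by Dasgupta and Hsu (2008), Urner et al. (2013) and Kpotufe et al. (2015).

Busa-Fekete et al. (2026) apply it to the selection of training data for language models. The guarantee for their algorithm, TBDFiltering, has two parts. The first bounds the impurity of the output and the number of queries in terms of the random size $K$ of the final cut. The second shows that, with high probability, $K$ is at most the size $K'$ of a given nearly pure cut.

Their proof, the only one we know of, follows the algorithm through time. It gives the $i$-th evaluation the confidence level $\delta_i=6\delta/(\pi^2i^2)$, applies Hoeffding's inequality conditionally on the past, and converts the radius at time $2K$ into the stated one. It then reuses this construction to argue that the run ends at or above the pure cut within its first $2K'$ steps.

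We instead attach a sample to every node in advance, so that the probabilistic argument concerns fixed nodes only. The bound $K\le K'$ is then immediate, because the algorithm cannot pass a cut whose samples all tell it to stop. For purity, the only obstacle is that $K$ depends on the sample at the node being examined. We replace $K$ by the size the cut would have if the algorithm were forced to stop at that node. This number is independent of the node's sample, and it equals $K$ whenever the node is classified.

Both devices are borrowed. Sampling in advance is standard for bandits (Lattimore and Szepesvári, 2020, Chapter 4). The replacement is the leave-one-out argument of false discovery rate control (Benjamini and Yekutieli, 2001; Ferreira and Zwinderman, 2006); for false discovery rates on trees, see Yekutieli (2008) and Bogomolov et al. (2017). From Busa-Fekete et al. we keep the reduction to individual clusters, the count of nodes above a cut, and the use of Hoeffding's inequality with the series $\sum_j j^{-2}$.

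The new argument also closes a gap. The last step in the original purity proof is
$$
\tfrac12\log(2/\delta_{2K})<\log(1.3K/\delta),
$$
which holds only for $\delta<5.07/(4\pi^2)\approx0.128$. Our union bound gives failure probability $2\delta^2$, which settles every $\delta\le1/2$. One application of Chebyshev's inequality handles the remaining values.

## 2. Problem Formulation

We use the notation of Busa-Fekete et al. A finite dataset $\mathcal X$ carries labels $f:\mathcal X\to\{0,1\}$, and $\bar f(S)$ is the average label of $S\subseteq\mathcal X$. A bound on $\bar f(S)$ is vacuous when $S$ is empty.

The points of $\mathcal X$ are the leaves of a rooted tree $\mathcal T$ whose internal nodes have at least two children each. We write $D(n)$ for the set of leaves at or below a node $n$, and set $\bar f(n)=\bar f(D(n))$.

A *cut* is a set of nodes that meets every root-to-leaf path exactly once. It can be built from the root by replacing each node strictly above the cut with its children. Every replacement increases the size, so
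$$
\text{a cut of size $k$ has at most $k-1$ nodes strictly above it.}\tag{1}
$$

**Assumption 2.1.** There are $\alpha',\beta'\ge0$ with $\alpha'+\beta'<1$, and a cut $C'$ of size $K'$, such that every $n\in C'$ has $\bar f(n)\le\alpha'$ or $\bar f(n)\ge1-\beta'$.

## 3. Algorithm and Theoretical Analysis

> **Algorithm 1: TBDFiltering** (Busa-Fekete et al., 2026)
>
> The input consists of thresholds $\alpha,\beta\ge0$ and a sample size $N=N_{\max}$. Start by visiting the root. At each visited node $n$, query $N$ independent uniform points of $D(n)$, and let $\widehat f(n)$ be their average label.
>
> - If $\widehat f(n)\ge1-\beta$, add $D(n)$ to $\mathcal X_{\rm keep}$.
> - If $\widehat f(n)\le\alpha$, add $D(n)$ to $\mathcal X_{\rm disc}$.
> - If neither holds, visit every child of $n$.

For the analysis, draw independent estimates $\widehat f(n)$ at *all* nodes beforehand, and let the algorithm read the ones it needs. No node is visited twice, so the law of the run is unchanged.

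Say that $n$ *stops* if $\widehat f(n)\notin(\alpha,1-\beta)$. Leaves always stop. The final cut $C$ consists of the first stopping node on each root-to-leaf path, and $K=|C|$. The set $V$ of visited nodes consists of $C$ and the nodes above it.

Fix $\delta\in(0,1)$ and put
$$
\varepsilon_k=\sqrt{\frac{\log(1.3k/\delta)}{N}}.
$$
Hoeffding's inequality (1963) states that an average of $N$ independent $[0,1]$-valued variables exceeds its expectation by more than $t$ with probability at most $e^{-2Nt^2}$, and likewise for the lower tail. Thus, for a fixed node $n$, a fixed $k\ge1$ and either sign,
$$
\mathbb P\Big(\pm\big(\widehat f(n)-\bar f(n)\big)>\varepsilon_k\Big)\le\frac{\delta^2}{1.69\,k^2}.\tag{2}
$$

The next two statements are Propositions 3.1 and 3.2 of Busa-Fekete et al. The first does not need Assumption 2.1.

**Proposition 3.1.** *Algorithm 1 makes at most $2KN$ queries. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
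$$
\bar f(\mathcal X_{\rm disc})\le\alpha+\varepsilon_K
\qquad\text{and}\qquad
\bar f(\mathcal X_{\rm keep})\ge1-\beta-\varepsilon_K .
$$

*Proof.* By (1), $|V|\le2K-1$, which gives the query bound.

Let $K_n$ be the size of the final cut when $n$ is forced to stop and all other nodes are unchanged. Call $n$ *bad* if $n\in V$ and $|\widehat f(n)-\bar f(n)|>\varepsilon_{K_n}$. For $n\in C$ we have $K_n=K$. So if no node is bad, every discarded or kept cluster satisfies the claimed bound, and by averaging so do their unions.

Neither $K_n$ nor the event $\{n\in V\}$ depends on $\widehat f(n)$. Hence (2) gives
$$
\mathbb P\big(n\text{ is bad}\;\big|\;(\widehat f(m))_{m\ne n}\big)\le\frac{2\delta^2}{1.69}\cdot\frac{\mathbf 1\{n\in V\}}{K_n^2}.\tag{3}
$$
List the nodes strictly above $C$ by increasing depth. If the $j$-th of them, $n$, is forced to stop, the first $j-1$ remain strictly above the cut, so $K_n\ge j$ by (1). The list has at most $K-1$ entries, and $C$ has $K$ nodes. Therefore
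$$
\sum_{n\in V}\frac1{K_n^2}\;\le\;\sum_{j<K}\frac1{j^2}+\frac1K\;\le\;\frac{\pi^2}{6}\;<\;1.69,\tag{4}
$$
where we used $1/K\le\sum_{j\ge K}j^{-2}$. Taking expectations in (3) and summing over $\mathcal T$ shows that a bad node exists with probability at most $2\delta^2$. This proves the claim for $\delta\le1/2$.

It remains to treat $\delta=1-u$ with $0<u<1/2$. The root has $K_n=1$, and its estimate has variance at most $1/(4N)$. By Chebyshev's inequality, it is bad with probability at most
$$
\frac1{4\log(1.3/\delta)}\le\frac1{4(0.26+u)},
$$
since $\log1.3>0.26$ and $\log(1/\delta)\ge u$. Now condition on the root's estimate and sum (3) over the other nodes. By (4), one of them is bad with conditional probability at most
$$
\frac{2\delta^2}{1.69}\Big(\frac{\pi^2}6-1\Big)\le\frac{\delta^2}{1.3}\le\frac{1-1.5u}{1.3}.
$$
So the probability that no node is bad is at least
$$
\frac{u+0.01}{u+0.26}\cdot\frac{3+15u}{13}
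=u+\frac{2u^2-0.23u+0.03}{13(u+0.26)}.
$$
The quadratic has negative discriminant, so this exceeds $u=1-\delta$. ∎

Some care with constants is unavoidable when $\delta$ is near $1$. Take two points with labels $0$ and $1$, and let $N=1$ and $\alpha=\beta=0$. The root always stops, and its mean misses the relevant threshold by $1/2$. The proposition would therefore fail for $\delta$ near $1$ if $1.3$ were replaced by any constant below $e^{1/4}\approx1.284$.

We now turn to the size of the final cut.

**Proposition 3.2.** *Suppose that Assumption 2.1 holds, that $\alpha\ge\alpha'+\varepsilon_{K'}$, and that $\beta\ge\beta'+\varepsilon_{K'}$. Then $K\le K'$ with probability at least $1-\delta$.*

*Proof.* A node with $\bar f(n)\le\alpha'$ stops unless $\widehat f(n)>\bar f(n)+\varepsilon_{K'}$. A node with $\bar f(n)\ge1-\beta'$ stops unless $\widehat f(n)<\bar f(n)-\varepsilon_{K'}$. By (2), all $K'$ nodes of $C'$ stop, except with probability at most $\delta^2/(1.69K')\le\delta$. When they do, $C$ lies at or above $C'$ on every path, so $K\le K'$. ∎

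This completes the proof of the guarantee. If purity is wanted only in terms of $K'$, the last union bound already yields an end-to-end statement, with no conditioning, no series and no case distinction on $\delta$.

**Corollary 3.3.** *Assume the hypotheses of Proposition 3.2 and $\alpha+\beta<1$. With probability at least $1-\delta^2$, Algorithm 1 makes at most $2K'N$ queries and its output satisfies*
$$
\bar f(\mathcal X_{\rm disc})\le\alpha+\varepsilon_{K'}
\qquad\text{and}\qquad
\bar f(\mathcal X_{\rm keep})\ge1-\beta-\varepsilon_{K'} .
$$

*Proof.* Exclude the $K'$ deviations of the preceding proof. Also exclude deviations larger than $\varepsilon_{K'}$, of either sign, at the nodes strictly above $C'$. By (1), these are at most $3K'-2\le K'^2$ events, so by (2) their total probability is below $\delta^2$.

Outside these events, only the at most $2K'-1$ nodes in or above $C'$ can be visited. A node of $C'$ is discarded only if $\bar f(n)\le\alpha'$, and kept only if $\bar f(n)\ge1-\beta'$. Every other classified node has $|\widehat f(n)-\bar f(n)|\le\varepsilon_{K'}$. Averaging over the clusters finishes the proof. ∎

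As in the original analysis, the labels may take values in $[0,1]$. A leaf with label in $(\alpha,1-\beta)$ is then assigned to neither set. We declare that it stops, so that it is counted in $K$ when visited. Both (2) and the variance bound hold for such labels, and the proofs are unchanged.

## 4. Conclusion

Once the samples are drawn in advance, the query efficiency of TBDFiltering follows from a union bound over a fixed set of nodes. Adaptivity matters only for obtaining the radius $\varepsilon_K$ in place of $\varepsilon_{K'}$, and there it is handled by the deterministic inequality (4).

The proofs of Proposition 3.2 and Corollary 3.3 never use independence between nodes. They therefore also allow a child to reuse its parent's queries: fix one stream of independent uniform points of $\mathcal X$, and compute $\widehat f(n)$ from the first $N$ of them that fall in $D(n)$. Our proof of Proposition 3.1, like the original, needs fresh samples at each node.

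## Impact Statement

This note changes only the analysis of an existing algorithm, and we foresee no societal effects beyond those of the algorithm itself.
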